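\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Grad}{\mathtt{Grad}}
\newcommand{\Shrink}{\mathtt{Shrink}}
\allowdisplaybreaks

\begin{document}
\title{Minimax rates for pruning-based distributed Newton learning\\ with one Hessian sample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the distributed Newton method \texttt{DANL} of Chen et al., each worker sends one noisy Hessian and afterwards only gradient fragments of pruned sub-models. Its main theorem asserts a local linear rate that is free of the condition number. We show that this rate cannot hold as stated, and we determine the optimal one. Our algorithm, Corrected Accelerated Newton Learning (\texttt{CANL}), needs no smallness condition on the initial distance, the noise, the pruning error or the delay. Its mean-square error is at most a sum of four explicit terms, none of which involves the dimension or the Lipschitz constant of the gradient. After $K$ delay periods, the effect of the Hessian noise has decayed like $K^{-5}$ and that of the gradient noise like $K^{-1}$. Staleness alone leaves no error floor. We prove matching lower bounds for all four terms against arbitrary randomized algorithms, with no logarithmic gaps. The lower bound on the pruning term applies when the pruning error is small compared with the initial radius.
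\end{abstract}

\section{Introduction}

In distributed learning, a server minimizes an average of losses held by $N$ workers. Small devices may train only a pruned part of the model, and they report different parts at different times. The guarantees of gradient methods in this setting deteriorate with the condition number $\iota_g/\mu$, where $\iota_g$ is the Lipschitz constant of the gradients and $\mu$ is the modulus of strong convexity. Newton-type methods can avoid this dependence, but Hessians are too large to send often.

Chen et al.~\cite{danl} proposed \texttt{DANL}, in which each worker sends a single stochastic Hessian at the initial model $\omega^0$. Their Theorem~1 asserts that $\E\|\omega^t-\omega^*\|^2\le2^{-t}\|\omega^0-\omega^*\|^2$. It requires $\|\omega^0-\omega^*\|\le\mu/(4\iota_h)$, where $\iota_h$ is the Lipschitz constant of the Hessians, and Hessian noise $\kappa\le\mu/4$. It also requires a combination of the gradient noise $\Lambda$, the pruning error $\delta$ and the delay $\gamma$ to be small, and this combination contains $\iota_g$. Even under these conditions the asserted rate fails (Remark~\ref{rem-counter}). We therefore ask: \textit{what is the smallest error that one Hessian sample allows, when nothing is assumed about the condition number?} There are four obstacles.

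\noindent
(1). \textit{A single noisy Hessian:} Only the variance of the sample is bounded. A bad draw is never replaced, and it can make unit Newton steps diverge.

\noindent
(2). \textit{Pruned sub-models:} Moving the model by $\delta$ can change a gradient by $\iota_g\delta$, which brings the condition number back.

\noindent
(3). \textit{Stale fragments:} Combining fragments computed at different iterates causes another error proportional to $\iota_g$.

\noindent
(4). \textit{Noisy gradients:} The Hessian can be repaired only from gradient differences, and these are both noisy and biased.

\noindent
\textbf{Our Contributions.} Let $R$ bound the initial distance, let $T$ be the number of rounds, and put $K=\lfloor T/(\gamma+1)\rfloor$. We give an algorithm, \texttt{CANL}, whose workers send the same messages as in \texttt{DANL}. For all values of the parameters, its mean-square error is at most an absolute constant times
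\begin{equation}\label{eq-intro}
R^2\Big(1+\sqrt{\tfrac{\mu}{\iota_hR}}\Big)^{-cK}
+\frac{\kappa^2R^2}{N\mu^2K^5}
+\frac{\Lambda^2}{N\mu^2K}
+\frac{\delta^2\big(\kappa^2+(\gamma+1)\iota_h^2(R+\delta)^2\big)}{\mu^2}
\end{equation}
(Theorem~\ref{thm-upper}). Outside an event of any prescribed probability, a linear rate replaces the first two terms (Corollary~\ref{cor-linear}). The number of rounds then grows with the power $2/5$ of the Hessian noise. The earlier guarantees that we know for noisy gradients have the power $1/2$.

We also show that no algorithm improves any term of~\eqref{eq-intro}, apart from absolute constants, including $c$ (Theorem~\ref{thm-lower}). In particular, when $\kappa>0$, no method has a linear mean-square rate that is free of both the condition number and the dimension, even with exact gradients and no pruning. For $\gamma=0$ the lower bounds hold in the protocol of~\cite{danl}. For $\gamma\ge1$ they use workers that may skip an upload, which Theorem~\ref{thm-upper} also allows. The last term is shown to be optimal when $\gamma\ge1$ and $5\delta\sqrt{N+\gamma}\le R$.

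\section{Related Work}

\textit{First-order methods.} Zhou et al.~\cite{zhou} analyze federated learning under arbitrary adaptive pruning, with bounds that depend on $\iota_g$. Ghadimi and Lan~\cite{gl} obtain optimal stochastic rates for a given condition number by restarting on shrinking domains. When Hessians are $\beta$-similar in spectral norm, the communication complexity is of order $\sqrt{\beta/\mu}\log(1/\varepsilon)$; see Arjevani and Shamir~\cite{as} and Kovalev et al.~\cite{kov}. We borrow the shrinking domains of~\cite{gl}, the accelerated extragradient template of~\cite{nem,kavis}, and the robust selection among repeated runs of Nemirovski and Yudin~\cite{ny}.

\noindent
\textit{Second-order methods.} Newton Zero, by Safaryan et al.~\cite{fednl}, reuses one exact Hessian and has a local linear rate with exact gradients. Agafonov et al.~\cite{aga} allow stochastic gradients and draw a new Hessian, with spectral noise $\sigma_2$, in every iteration. Their iteration count contains $\sqrt{\sigma_2/\mu}\log(1/\varepsilon)$. See~\cite{aga26,sok} for later methods that also evaluate inexact Hessians along the way. The closest algorithm to our inner loop is that of Jiang and Mokhtari~\cite{jm}. They update a Hessian model by online learning inside an accelerated method, and they obtain the rate $\sqrt{d\log k}/k^{5/2}$ with exact gradients. The mechanism behind our exponent is theirs. Their bound involves $d$ and $\iota_g$ and does not cover noise or bias. Transporting a gradient to another point by a Hessian is also a known device~\cite{nim,zheng}, which we apply to pruned fragments.

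Lower bounds through Schur complements of Wishart matrices go back to Braverman et al.~\cite{bhsw}; see also~\cite{dt,dem}. We use a bound of this kind as a tool and prove the form that we need. To our knowledge, the guarantee~\eqref{eq-intro} and the lower bounds for its second and fourth terms are new.

\section{Model}

\subsection{Distributed learning with Newton's method}

Worker $i\in[N]$ has the loss $f_i(\omega)=\E_{\zeta\sim\mathcal D_i}F_i(\omega;\zeta)$ on $\R^d$, which need not be convex. The server seeks
\[
\omega^*=\argmin_{\omega\in\R^d}f(\omega),\qquad f=\frac1N\sum_{i=1}^Nf_i .
\]
Put $H_i=\nabla^2f_i(\omega^0)$ and $H=\nabla^2f(\omega^0)$. Before the first round, worker $i$ sends a random symmetric estimate $\Pi_i$ of $H_i$, for example $\nabla^2F_i(\omega^0;\zeta_i^0)$. No other second-order information is ever sent.

\subsection{Resource-adaptive learning via pruning}

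The coordinates are partitioned into $Q$ regions, and $x^q$ denotes the fragment of a vector $x$ in region $q$. In round $t$ the server broadcasts a model $\omega^t$. Worker $i$ chooses a mask $\tau_i^t\in\{0,1\}^d$, constant on each region, and a subset $U_i^t$ of the regions that the mask keeps. It forms the sub-model $\omega_i^t=\omega^t\odot\tau_i^t$ and draws a fresh independent sample $\zeta_i^t$. It then uploads its mask and the fragments $\nabla F_i(\omega_i^t;\zeta_i^t)^q$ for $q\in U_i^t$. The protocol of~\cite{danl} is the case in which all kept regions are uploaded.

The masks and upload sets may depend on the entire past, but not on the samples of the current round. The \emph{delay} is at most $\gamma$: in any $\gamma+1$ consecutive rounds, each worker uploads each region at least once.

\subsection{Other notations}

The symbol $\|\cdot\|$ stands for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\Ball(u,r)$ for a closed ball. The letters $c,C$ denote positive absolute constants that may change from line to line. We write $m=\min\{Q,\gamma+1\}$ and $K=\lfloor T/(\gamma+1)\rfloor$.

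\section{Algorithm}

The server is given a closed convex set $\Omega\subseteq\Ball(\omega^0,R)$ that contains $\omega^0$ and $\omega^*$. This may be the ball itself. \texttt{CANL} has three phases.

\noindent
\textbf{Phase I: Initialization.} The server stores $\Pi_1,\dots,\Pi_N$ and projects their mean $\Pi$, as in~\cite{danl}.

\begin{definition}[Projection~\cite{fednl}]
For a symmetric matrix $A$, let $[A]_\mu$ be obtained by raising every eigenvalue below $\mu$ to $\mu$. This is the Frobenius projection onto the convex set $\{B=B^\top:B\succeq\mu I\}$.
\end{definition}

All later communication goes through a routine $\Grad(\omega)$. It broadcasts the same model $\omega$ until each worker has uploaded each region, which takes at most $\gamma+1$ rounds. Let $t=t(i,q)$ be the first of these rounds with $q\in U_i^t$. The routine returns the vector with fragments
\begin{equation}\label{eq-grad}
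\Grad(\omega)^q=\frac1N\sum_{i=1}^N\Big[\nabla F_i(\omega_i^t;\zeta_i^t)+\Pi_i(\omega-\omega_i^t)\Big]^q .
\end{equation}

\noindent
\textbf{Phase II: Resource-Adaptive Learning.} Stage $j$ aims to reduce the distance to $\omega^*$ from $r_j=2^{-j}R$ to $r_{j+1}$. It runs an accelerated routine $\Shrink$ five times and selects a central output. The routine tests each trial step against an observed gradient difference. A rejected trial leaves the iterates unchanged and serves only to correct the Hessian model.

\noindent
\textbf{Phase III: Refinement.} The server takes projected Newton steps with growing batches. This phase matters only when $\iota_hR$ is much smaller than $\mu$.

Given an integer $\bar n\ge1$, let $J$ be the largest integer with $0\le J\le K/(120\bar n)$ and $r_J^2\ge\Lambda^2/(N\mu^2K)$. If there is none, let $J=0$. Put
\begin{equation}\label{eq-schedule}
n_j=\bar n+\Big\lfloor\frac{K(2^{-j/5}+2^{j-J})}{1080}\Big\rfloor,\qquad
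P=\lfloor K/4\rfloor,\qquad M_l=1+\lfloor 2^{l-P}K/8\rfloor .
\end{equation}
Algorithms~\ref{alg-main} and~\ref{alg-shrink} give the details.

\begin{algorithm}[!htbp]
\caption{\texttt{CANL}: Corrected Accelerated Newton Learning.}\label{alg-main}
\KwIn{$\omega^0,\Omega,R,\mu,\Lambda,K,\bar n$.}
\tcc{Phase I: Initialization}
Collect $\Pi_1,\dots,\Pi_N$; set $\Pi=\frac1N\sum_i\Pi_i$ and $u_0=\omega^0$\;
\tcc{Phase II: Resource-Adaptive Learning}
\For{$j=0,\dots,J-1$}{
Run $\Shrink(u_j,r_j,n_j)$ five times\;
Let $u_{j+1}$ be the output with the least distance to its second nearest other output\;
}
\tcc{Phase III: Refinement}
$w_0=u_J$\;
\For{$l=1,\dots,P$}{
Let $\bar g_l$ be the mean of $M_l$ calls of $\Grad(w_{l-1})$\;
$w_l=\argmin_{w\in\Omega\cap\Ball(u_J,r_J)}\ \langle\bar g_l,w\rangle+\frac12(w-w_{l-1})^\top[\Pi]_\mu(w-w_{l-1})$\;
}
\Return{$\hat\omega=w_P$}\;
\end{algorithm}

\begin{algorithm}[!htbp]
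\caption{$\Shrink(u,r,n)$.}\label{alg-shrink}
$Z=\Omega\cap\Ball(u,r)$, \ $\lambda=10^{-3}\mu n^2$, \ $B=[\Pi]_\mu$, \ $x=z=u$, \ $k=1$\;
\While{$k\le n$ and fewer than $2n$ trials have been made}{
$\theta=2/(k+1)$, \ $y=(1-\theta)x+\theta z$, \ $g=\Grad(y)$\;
$v=\argmin_{v:\,z+v\in Z}\ k\langle g,v\rangle+\frac{k\theta}2v^\top Bv+2\lambda\|v\|^2$\;
$x^+=y+\theta v$, \ $g'=\Grad(x^+)$\;
$e=(g'-g)/\theta-Bv$, \ $\rho=(\|v\|^2+r^2/n)^{1/2}$\;
$B\leftarrow\big[B+(ev^\top+ve^\top)/(2\rho^2)\big]_\mu$\;
\If{$\|e\|\le\lambda\rho$ (the trial is accepted)}{
$g''=\Grad(x^+)$, \ $z^+=\operatorname{Proj}_Z\big(z-kg''/(4\lambda)\big)$\;
$x\leftarrow x^+$, \ $z\leftarrow z^+$, \ $k\leftarrow k+1$\;
}
}
\Return{$x$}\;
\end{algorithm}

The second call at $x^+$ keeps the acceptance test from biasing the noise in the update. The algorithm does not use $\kappa$, $\delta$ or $\iota_g$. Its server does more work than that of \texttt{DANL}: it keeps $N$ matrices, and each trial needs an eigendecomposition and a convex quadratic minimization over $Z$. We count communication rounds only, and we have not optimized the constants.

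\section{Convergence results}

\begin{definition}[Regularity]
A twice differentiable function $\ell$ is $\mu$-strongly convex if $\nabla^2\ell\succeq\mu I$ everywhere. It has an $\iota_h$-Lipschitz Hessian if $\|\nabla^2\ell(x)-\nabla^2\ell(y)\|\le\iota_h\|x-y\|$ for all $x,y$.
\end{definition}

\begin{assumption}\label{A1}
The average $f$ is $\mu$-strongly convex, and $\omega^0,\omega^*\in\Omega\subseteq\Ball(\omega^0,R)$.
\end{assumption}

\begin{assumption}\label{A2}
Each $f_i$ has an $\iota_h$-Lipschitz Hessian.
\end{assumption}

\begin{assumption}\label{A3}
(i) The stochastic gradients are unbiased, and for each $i$,
\[
\textstyle\sum_q\sup_\omega\E\|\nabla F_i(\omega;\zeta)^q-\nabla f_i(\omega)^q\|^2\le\Lambda^2 .
\]
(ii) The matrices $\Pi_i$ are independent, $\E\Pi_i=H_i$, and $\E\|\Pi_i-H_i\|_F^2\le\kappa^2$.
\end{assumption}

\begin{assumption}\label{A4}
Whenever $\omega^t\in\Omega$, every sub-model satisfies $\|\omega^t-\omega_i^t\|\le\delta$.
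\end{assumption}

Unlike~\cite{danl}, we assume no Lipschitz bound on $f_i$ or $\nabla f_i$. Assumptions~\ref{A3}(i) and~\ref{A4} are somewhat stronger than their counterparts there; Remark~\ref{rem-variants} treats weaker forms. The following lemmas hold under Assumptions~\ref{A1}--\ref{A4}, and all proofs are in Appendix~\ref{app}. Put
\[
\eta=\iota_hR,\quad \sigma^2=\frac{\Lambda^2}N,\quad s=\|\Pi-H\|_F,\quad
b=\frac\delta N\sum_{i=1}^N\|\Pi_i-H_i\|_F+\sqrt m\,\iota_h(R+\delta)\delta .
\]
The random variables $s$ and $b$ are fixed once Phase I is over.

\begin{lemma}\label{le-hess}
We have $\|[\Pi]_\mu-H\|_F\le s$, \ $\E s^2\le\kappa^2/N$, and $\E b^2\le2\delta^2\big(\kappa^2+m\iota_h^2(R+\delta)^2\big)$.
\end{lemma}

\begin{lemma}\label{le-oracle}
For $\omega\in\Omega$ we can write $\Grad(\omega)=\nabla f(\omega)+\xi+\beta$, where $\|\beta\|\le b$ and, conditionally on everything before the call, $\E\xi=0$ and $\E\|\xi\|^2\le\sigma^2$.
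\end{lemma}

Lemma~\ref{le-oracle} removes $\iota_g$ from the pruning and staleness errors. The bias depends on how wrong the Hessian samples are, and not on how large the Hessians are.

\begin{lemma}\label{le-reject}
Let $u\in\Omega$, and let $\Gamma$ be the sum of $\|\xi+\beta\|^2$ over all calls in a run of $\Shrink(u,r,n)$. The number of rejected trials is at most
$\lambda^{-2}\big(2s^2+16n\eta^2+16n^3\Gamma/r^2\big)$.
\end{lemma}

Since $\lambda$ is of order $\mu n^2$, a budget of $n$ rejections absorbs a Hessian error of order $\mu n^{5/2}$. The next lemma shows that the run also tolerates gradient noise of the largest order that statistics permits, $\sigma\asymp\mu r\sqrt n$.

\begin{lemma}\label{le-shrink}
Let $\epsilon_0=10^{-4}$. Suppose that $u\in\Omega$, $\|u-\omega^*\|\le r$, $\eta\le\epsilon_0\mu n^2$ and $s\le\epsilon_0\mu n^{5/2}$. Conditionally on everything before the run, the output $x$ of $\Shrink(u,r,n)$ satisfies
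\[
\Pr\big(\|x-\omega^*\|>r/6\big)\le C\Big(\frac{\sigma^2}{\mu^2r^2n}+\frac b{\mu r}\Big).
\]
\end{lemma}

To state the main theorem, we name the four error terms, with $E_1=0$ when $\iota_h=0$:
\begin{align*}
E_1(c)&=R^2\Big(1+\sqrt{\tfrac{\mu}{\iota_hR}}\Big)^{-cK}, &
E_2&=\frac{\kappa^2R^2}{N\mu^2K^5},\\
E_3&=\frac{\Lambda^2}{N\mu^2K}, &
E_4&=\frac{\delta^2\big(\kappa^2+m\iota_h^2(R+\delta)^2\big)}{\mu^2}.
\end{align*}

\begin{theorem}\label{thm-upper}
Let Assumptions~\ref{A1}--\ref{A4} hold, let $K\ge4$, and take $\bar n=1+\lceil100\sqrt{\iota_hR/\mu}\rceil$. Then \texttt{CANL} stops within $T$ rounds, and
\[
\E\|\hat\omega-\omega^*\|^2\le C\min\big\{R^2,\ E_1(c)+E_2+E_3+E_4\big\}.
\]
\end{theorem}

The slow decay of $E_2$ is caused by rare bad Hessian samples. Excluding them gives a global linear rate.

\begin{corollary}\label{cor-linear}
In Theorem~\ref{thm-upper}, fix $p\in(0,1)$ and increase $\bar n$ by $\lceil40(\kappa^2/(pN\mu^2))^{1/5}\rceil$. There is an event $\mathcal G$ of probability at least $1-p$, determined by Phase I, such that
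\[
\E\big[\|\hat\omega-\omega^*\|^2\one_{\mathcal G}\big]\le C\big(4^{-K/(120\bar n)}R^2+E_3+E_4\big).
\]
In particular, for $\varepsilon\le R^2/2$, the squared error is $O(\varepsilon+E_4)$ with probability at least $0.9$ after
\[
O\bigg((\gamma+1)\bigg[\Big(1+\sqrt{\frac{\iota_hR}\mu}+\Big(\frac\kappa{\mu\sqrt N}\Big)^{2/5}\Big)\log\frac{R^2}\varepsilon+\frac{\Lambda^2}{N\mu^2\varepsilon}\bigg]\bigg)\quad\text{rounds.}
\]
\end{corollary}

In the regime $\kappa,\iota_hR\le\mu/4$ of~\cite{danl}, the factor in front of the logarithm is an absolute constant.

\begin{remark}[Comparison with \texttt{DANL}]\label{rem-counter}
The assumptions of~\cite{danl} ask for Lipschitz losses on $\R^d$, which is incompatible with strong convexity. If this is required only on a bounded set containing the iterates, their Theorem~1 is false. Take $d=1$ and $F_i(\omega;\zeta)=\omega^2/2+\zeta\omega$, with $\zeta$ uniform on $\{\pm\Lambda\}$ and $\Lambda=1/64$. Take $\mu=\iota_g=\iota_h=1$, $\kappa=\delta=\gamma=0$ and $\omega^0=1/16$. In their notation $a=1/2$, $b=1/16$, $c=2\Lambda^2$ and $\rho=3/1024$, so their conditions (i)--(iv) hold. Yet $\omega^{t+1}=-\frac1N\sum_i\zeta_i^t$, whose mean square is $\Lambda^2/N$ for every $t$.

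The one-step inequality in their proof carries an additive term that cannot be absorbed as the error decreases. That term has order
\[
\frac{N}{\psi^*}\cdot\frac{\iota_g^2\delta^2+\Lambda^2}{\mu^2}+\frac{\gamma^2(L^2+\Lambda^2)\iota_g^2}{\mu^4},
\]
where $L$ bounds the gradients and $\psi^*$ is the least number of workers covering a trained region. In Theorem~\ref{thm-upper} only $E_4$ persists as $T\to\infty$. It contains none of $\iota_g$, $L$, $\Lambda$ and $\psi^*$.
\end{remark}

\begin{remark}[Weaker assumptions]\label{rem-variants}
(a) Suppose that, as in~\cite{danl}, only the total gradient variance at each point is at most $\Lambda^2$. Then the algorithm and Theorem~\ref{thm-upper} apply with $m\Lambda^2$ in place of $\Lambda^2$. They apply unchanged if $\delta=0$.
(b) The pruning error in~\cite{danl} is bounded in mean square along the iterates of \texttt{DANL}. Suppose that Assumption~\ref{A4} holds only in mean square, conditionally on the past. Then Theorem~\ref{thm-upper} holds with $\delta\sqrt{\gamma+1}$ in place of $\delta$ and $R^2\exp\big(-cK/(1+\sqrt{\iota_hR/\mu})\big)$ in place of $E_1(c)$.
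\end{remark}

\section{Lower bounds}

\subsection{Parameter setting}

Fix $N,\gamma,\mu,\iota_h,\kappa,\Lambda,\delta$ and $R$. An \emph{instance} consists of a dimension, a partition, a set $\Omega$ with a point $\omega^0$, losses, noise distributions and a pruning policy. It must satisfy Assumptions~\ref{A1}--\ref{A4} and have delay at most $\gamma$. Since $Q$ is unrestricted, we take $m=\gamma+1$ in $E_4$.

The server may use any randomized algorithm and may broadcast any point of $\R^d$. It knows the parameters, the partition and $\Omega$. As in \texttt{DANL}, it also receives a full stochastic gradient at $\omega^0$ from each worker. Let $\mathcal R(T)$ be the infimum over algorithms of the supremum over instances of $\E\|\hat\omega-\omega^*\|^2$ after $T$ rounds.

\begin{theorem}\label{thm-lower}
For $K\ge1$,
\[
\mathcal R(T)\ge c\min\{R^2,\ E_1(C)+E_2+E_3\}.
\]
If moreover $\gamma\ge1$ and $5\delta\sqrt{N+\gamma}\le R$, then
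\[
\mathcal R(T)\ge c\min\{R^2,\ E_1(C)+E_2+E_3+E_4\}.
\]
\end{theorem}

When $\gamma=0$, every region is uploaded in every round. Nothing is pruned, so Theorem~\ref{thm-upper} applies with $\delta=0$ and matches the first bound.

\subsection{Impact of key factors}

\textit{Impact of the number of workers.} The terms $E_2$ and $E_3$ improve exactly like $1/N$. For $E_2$, the hard instance splits the Hessian among the workers as in additive secret sharing, so that one bad sample from any worker hides it. The floor $\kappa^2\delta^2/\mu^2$ does not improve with $N$, although the samples are independent and unbiased. The reason is that each worker may prune the region where its own sample is wrong.

\noindent
\textit{Impact of delay and coverage.} The delay slows progress by the factor $\gamma+1$, and it multiplies the curvature part of the floor by the same factor. In all our hard instances, a region uploaded in some round is uploaded by all $N$ workers. For a given delay, a large coverage number therefore cannot improve the worst-case rate.

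\appendix
\section{Appendix}\label{app}

The mean of $\nabla^2f$ over any segment in $\Omega$ is within $\eta$ of $H$ in spectral norm. We use this without further comment.

\begin{proof}[Proof of Lemma~\ref{le-hess}]
The projection is nonexpansive and fixes $H\succeq\mu I$. The matrices $\Pi_i-H_i$ are independent and centered, so $\E s^2\le\kappa^2/N$. The last claim follows from $(x+y)^2\le2x^2+2y^2$ and Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le-oracle}]
Let $\mathsf P_i^t$ be the coordinate projection onto the regions $q$ with $t(i,q)=t$. For each $i$, these projections are mutually orthogonal and sum to $I$, and at most $m$ of them are nonzero. Each is determined before the samples of round $t$ are drawn. Put
\[
\xi=\frac1N\sum_{i,t}\mathsf P_i^t\big(\nabla F_i(\omega_i^t;\zeta_i^t)-\nabla f_i(\omega_i^t)\big).
\]
The summands are martingale differences, and each pair $(i,q)$ occurs once. Assumption~\ref{A3}(i) gives $\E\xi=0$ and $\E\|\xi\|^2\le\Lambda^2/N$.

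Let $\bar H_i^t$ be the mean of $\nabla^2f_i$ over the segment from $\omega_i^t$ to $\omega$. By~\eqref{eq-grad}, the remaining error is $\beta=\frac1N\sum_{i,t}\mathsf P_i^t(\Pi_i-\bar H_i^t)(\omega-\omega_i^t)$. The segment lies in $\Ball(\omega^0,R+\delta)$. By orthogonality,
\begin{align*}
\Big\|\sum_t\mathsf P_i^t(\Pi_i-H_i)(\omega-\omega_i^t)\Big\|^2&\le\delta^2\sum_t\|\mathsf P_i^t(\Pi_i-H_i)\|_F^2=\delta^2\|\Pi_i-H_i\|_F^2,\\
\Big\|\sum_t\mathsf P_i^t(H_i-\bar H_i^t)(\omega-\omega_i^t)\Big\|^2&\le m\,\iota_h^2(R+\delta)^2\delta^2 .
\end{align*}
The triangle inequality gives $\|\beta\|\le b$.
\end{proof}

In the next two proofs, $\Delta,\Delta',\Delta''$ denote the errors $\xi+\beta$ of $g,g',g''$. All query points lie in $Z$ by convexity.

\begin{proof}[Proof of Lemma~\ref{le-reject}]
Consider one trial, and let $\bar H$ be the mean of $\nabla^2f$ over $[y,x^+]$. Then $e=(H-B)v+\nu$, where $\nu=(\bar H-H)v+(\Delta'-\Delta)/\theta$. Since $1/\theta\le n$ and $\rho^2\ge\max\{\|v\|^2,r^2/n\}$,
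\[
\frac{\|\nu\|^2}{\rho^2}\le2\eta^2+\frac{4n^3}{r^2}\big(\|\Delta\|^2+\|\Delta'\|^2\big).
\]
Symmetrization and projection do not increase the Frobenius distance to $H$. So the updated matrix $B^+$ satisfies
\begin{align*}
\|H-B^+\|_F^2&\le\Big\|H-B-\frac{ev^\top}{\rho^2}\Big\|_F^2
\le\|H-B\|_F^2-\frac{2\langle e-\nu,e\rangle}{\rho^2}+\frac{\|e\|^2}{\rho^2}\\
&\le\|H-B\|_F^2-\frac{\|e\|^2}{2\rho^2}+\frac{2\|\nu\|^2}{\rho^2}.
\end{align*}
Sum over the at most $2n$ trials and use Lemma~\ref{le-hess}. This gives $\sum\|e\|^2/\rho^2\le2s^2+16n\eta^2+16n^3\Gamma/r^2$. Each rejected trial contributes more than $\lambda^2$ to the left side.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le-shrink}]
Write $\hat z=z+v$, and note that $\omega^*\in Z$.

\textit{\textbf{1: The good event.}}
Let $X=\sum k\langle\xi'',\hat z-\omega^*\rangle$, summed over the accepted trials. Acceptance and $\hat z$ are determined before the call that gives $g''$, and $\|\hat z-\omega^*\|\le2r$. Hence $X$ is a martingale sum, and $\E X^2\le4n^3r^2\sigma^2$. There are at most $6n$ calls. By Markov's inequality, the bounds
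\[
\sum\|\xi\|^2\le(\epsilon_0\mu rn)^2,\qquad\sum\|\beta\|\le\epsilon_0\mu rn,\qquad|X|\le\epsilon_0\mu r^2n^2
\]
hold together except with probability at most $10\sigma^2/(\epsilon_0^2\mu^2r^2n)+6b/(\epsilon_0\mu r)$. Assume that they hold. Then $\Gamma\le4(\epsilon_0\mu rn)^2$. By Lemma~\ref{le-reject}, at most $82\epsilon_0^2\mu^2n^5/\lambda^2=0.82n$ trials are rejected. So the run ends with $n$ accepted trials.

\textit{\textbf{2: One accepted trial.}}
Let $h=g+\theta Bv$, with $B$ taken before its update. The optimality condition for $v$ says that $\hat z=\operatorname{Proj}_Z(z-kh/(4\lambda))$. The variational inequalities of the two projections give
\begin{align*}
k\langle h,\hat z-z^+\rangle&\le2\lambda\big(\|z-z^+\|^2-\|v\|^2-\|\hat z-z^+\|^2\big),\\
k\langle g'',z^+-\omega^*\rangle&\le2\lambda\big(\|z-\omega^*\|^2-\|z^+-\omega^*\|^2-\|z-z^+\|^2\big).
\end{align*}
We have $g''-h=\theta e+\Delta''-\Delta'$ and $\|k\theta e\|\le2\lambda\rho$. By Young's inequality,
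\[
k\langle g''-h,\hat z-z^+\rangle\le2\lambda\|\hat z-z^+\|^2+\lambda\rho^2+\frac{n^2}{2\lambda}\big(\|\Delta'\|^2+\|\Delta''\|^2\big).
\]
Adding the three inequalities and using $\rho^2=\|v\|^2+r^2/n$, we get
\begin{equation}\label{eq-onestep}
k\langle g'',\hat z-\omega^*\rangle\le2\lambda\big(\|z-\omega^*\|^2-\|z^+-\omega^*\|^2\big)+\frac{\lambda r^2}n+\frac{n^2}{2\lambda}\big(\|\Delta'\|^2+\|\Delta''\|^2\big).
\end{equation}
Put $A_k=k(k+1)/2$. Then $A_kx^+=A_{k-1}x+k\hat z$, so $k(\hat z-\omega^*)=A_{k-1}(x^+-x)+k(x^+-\omega^*)$. By convexity,
\begin{equation}\label{eq-convex}
A_k\big(f(x^+)-f(\omega^*)\big)-A_{k-1}\big(f(x)-f(\omega^*)\big)\le k\langle\nabla f(x^+),\hat z-\omega^*\rangle .
\end{equation}

\textit{\textbf{3: Summation.}}
Insert $\nabla f(x^+)=g''-\xi''-\beta''$ into~\eqref{eq-convex}, apply~\eqref{eq-onestep}, and sum over $k=1,\dots,n$. The output $x$ satisfies
\begin{align*}
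\frac{\mu n^2}4\|x-\omega^*\|^2\le A_n\big(f(x)-f(\omega^*)\big)
&\le3\lambda r^2+\frac{n^2\Gamma}{2\lambda}+|X|+2nr\sum\|\beta\|\\
&\le\big(3\cdot10^{-3}+2\cdot10^{-5}+3\cdot10^{-4}\big)\mu n^2r^2 .
\end{align*}
The last coefficient is less than $1/144$, so $\|x-\omega^*\|\le r/6$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-upper}]
Since $\sum_{j<J}(2^{-j/5}+2^{j-J})<9$, Phase II makes at most $30\sum_jn_j\le K/2$ calls. Phase III makes at most $K/2$ calls. So at most $(\gamma+1)K\le T$ rounds are used. Since $\hat\omega\in\Omega$, the squared error is at most $4R^2$. The choice of $J$ gives
\begin{equation}\label{eq-rJ}
r_J^2\le4R^2\,4^{-K/(120\bar n)}+4E_3,\qquad\text{and}\qquad r_J^2\ge E_3\ \text{ if }J\ge1 .
\end{equation}
Let $\mathcal S$ be the event that $\|u_j-\omega^*\|\le r_j$ for all $j\le J$.

\textit{\textbf{1: Bounding the error outside $\mathcal S$.}}
Let $\mathcal F_j$ be the event that $j+1$ is the first index at which this inequality fails. The output is always within $r_j+\dots+r_J\le2r_j$ of $u_j$. So $\|\hat\omega-\omega^*\|\le3r_j$ on $\mathcal F_j$.

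Suppose that three of the five outputs of stage $j$ lie within $r_j/6$ of $\omega^*$. Then $\Ball(u_{j+1},r_j/3)$ contains three outputs, and hence one of those good ones. This gives $\|u_{j+1}-\omega^*\|\le r_j/2$. Thus $\mathcal F_j$ requires three failed runs. We have $\eta\le\epsilon_0\mu\bar n^2$, and the conditional bounds of Lemma~\ref{le-shrink} multiply. Therefore
\[
\Pr(\mathcal F_j\mid\text{Phase I})\le\one\{s>\epsilon_0\mu n_j^{5/2}\}+C\Big(\frac{\sigma^2}{\mu^2r_j^2n_j}\Big)^3+C\min\Big\{1,\Big(\frac b{\mu r_j}\Big)^3\Big\}.
\]
We multiply by $r_j^2$ and sum each term over $j<J$. By $n_j\ge c2^{-j/5}K$ and Markov's inequality,
\[
\sum_jr_j^2\Pr\big(s>\epsilon_0\mu n_j^{5/2}\big)\le CE_2\sum_j4^{-j}2^j\le CE_2 .
\]
By $n_j\ge c2^{j-J}K$ and~\eqref{eq-rJ}, if $J\ge1$,
\[
\sum_jr_j^2\Big(\frac{\sigma^2}{\mu^2r_j^2n_j}\Big)^3\le\frac{CE_3^3}{r_J^4}\sum_j16^{j-J}8^{J-j}\le CE_3 .
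\]
Splitting at $r_j=b/\mu$ gives two geometric series, so $\sum_jr_j^2\min\{1,(b/(\mu r_j))^3\}\le Cb^2/\mu^2$. With Lemma~\ref{le-hess},
\begin{equation}\label{eq-fail}
\E\big[\|\hat\omega-\omega^*\|^2\one_{\mathcal S^c}\big]\le C(E_2+E_3+E_4).
\end{equation}

\textit{\textbf{2: Bounding the error on $\mathcal S$ when $\eta>\mu/4$.}}
On $\mathcal S$ we always have $\|\hat\omega-\omega^*\|\le2r_J$. Put $\alpha=\sqrt{\mu/\eta}$. Here $\alpha<2$, so $\bar n\le104/\alpha$ and $4^{-K/(120\bar n)}\le e^{-cK\alpha}\le(1+\alpha)^{-cK}$. Now~\eqref{eq-rJ} and~\eqref{eq-fail} prove the theorem in this case.

\textit{\textbf{3: Bounding the error on $\mathcal S$ when $\eta\le\mu/4$.}}
Condition on the first two phases, and write $B=[\Pi]_\mu$. On $\mathcal S$, the point $\omega^*$ is feasible in Phase III. The optimality condition for $w_l$ gives
\[
(w_l-\omega^*)^\top B(w_l-\omega^*)\le\big\langle\bar g_l-B(w_{l-1}-\omega^*),\,\omega^*-w_l\big\rangle .
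\]
Since $B\succeq\mu I$ and $\nabla f(\omega^*)=0$, it follows that
\[
\|w_l-\omega^*\|\le\frac{s+\eta}\mu\|w_{l-1}-\omega^*\|+\frac1\mu\|\bar g_l-\nabla f(w_{l-1})\| .
\]
Suppose that $s\le\mu/4$. The contraction factor is at most $1/2$, and its $P$-th power is at most $(2\eta/\mu)^P+2s/\mu$. By Lemma~\ref{le-oracle}, the last norm has root mean square at most $b+\sigma/\sqrt{M_l}$, and $M_l\ge2^{l-P}K/8$. Unrolling the recursion and using Minkowski's inequality, we bound the conditional mean-square error by
\[
C\Big(r_J^2(2\eta/\mu)^{2P}+r_J^2\min\{1,s^2/\mu^2\}+E_3+b^2/\mu^2\Big).
\]
This bound also holds when $s>\mu/4$, because the error is at most $2r_J$.

The first term vanishes if $\eta=0$. Otherwise $\alpha\ge2$, so $(2\eta/\mu)^2=4/\alpha^4\le1/(1+\alpha)$. As $P\ge K/8$, the first term is at most $E_1(1/8)$. Since $\bar n\le51$, \eqref{eq-rJ} bounds the expectation of the second term by $Ce^{-cK}R^2\kappa^2/(N\mu^2)+4E_3\le C(E_2+E_3)$. Lemma~\ref{le-hess} and~\eqref{eq-fail} finish the proof.
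\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-linear}]
Let $\mathcal G=\{s^2\le\kappa^2/(pN)\}$, which has probability at least $1-p$. Since $40^5\epsilon_0^2>1$, we have $s\le\epsilon_0\mu\bar n^{5/2}$ on $\mathcal G$. There the indicator in Step~1 above vanishes, and $E_2$ drops out of~\eqref{eq-fail}. On $\mathcal S$, use $\|\hat\omega-\omega^*\|\le2r_J$ and~\eqref{eq-rJ}. The round count follows from $p=1/20$ and Markov's inequality.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem-variants}]
(a) In Lemma~\ref{le-oracle}, each worker contributes at most $m$ martingale differences, each of conditional variance at most $\Lambda^2$. If $\delta=0$, they are all taken at the same point, so their variances sum to at most $\Lambda^2$.

(b) The largest pruning error of a worker during one call has conditional second moment at most $(\gamma+1)\delta^2$. Using this largest error in the proof of Lemma~\ref{le-oracle} bounds the conditional mean of $\|\beta\|$ by $b$, with $\delta\sqrt{\gamma+1}$ in place of $\delta$. Lemma~\ref{le-shrink} uses only this first moment. So~\eqref{eq-fail} remains valid, and we conclude by~\eqref{eq-rJ} and the bound $2r_J$ on $\mathcal S$.
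\end{proof}

The proof of Theorem~\ref{thm-lower} needs three auxiliary lemmas.

\begin{lemma}\label{le-wishart}
Let $K\ge1$, $\chi>0$ and $d=2K+10$. There are a fixed $h\in\R^d$ and a random symmetric matrix $A$, with $I\preceq A\preceq(1+\chi)I$ and $\|A^{-1}h\|\le1$, such that the following holds. The output $\hat x$ of any randomized algorithm that computes $K$ adaptively chosen products $Ax$ satisfies
\[
\Pr\Big(\|\hat x-A^{-1}h\|^2\ge c(1+\chi^{-1/2})^{-CK}\Big)\ge0.4 .
\]
\end{lemma}

\begin{proof}
Put $u=\chi^{-1/2}$, $\ell=\lceil C_2d(u+u^4)\rceil+2$ and $\nu=d+\ell$, with $C_2$ a large absolute constant. Let $X$ be a $d\times\nu$ standard Gaussian matrix, so that $W=XX^\top$ has the Wishart law $\mathcal W(d,\nu)$. Below, $\chi^2_k$ denotes a chi-square variable. We use three known facts.
\begin{itemize}
\item[(F1)] Let $W_{11}$ be a principal block of size $k$. Given $W_{11}$, the columns of $W_{12}$ are independent $\mathcal N(0,W_{11})$. The Schur complement of $W_{11}$ has law $\mathcal W(d-k,\nu-k)$ and is independent of $(W_{11},W_{12})$~\cite[Theorem 3.2.10]{muir}.
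\item[(F2)] With probability at least $1-2e^{-t^2/2}$, all singular values of $X$ are within $\sqrt d+t$ of $\sqrt\nu$~\cite[Theorem II.13]{ds}.
\item[(F3)] $\E[1/\sigma_{\min}(X)]\le e\sqrt\nu/\ell$ for $d,\ell\ge2$~\cite[Proposition 10.2]{hmt}.
\end{itemize}

\textit{\textbf{1: The spectrum.}}
We claim that $\lambda_0I\preceq W\preceq(1+\chi)\lambda_0I$ with probability at least $0.98$, for a deterministic $\lambda_0>0$. By (F2) with $t=4$, (F3) and Markov's inequality, the spectrum lies in $[c\ell^2/\nu,C\nu]$ with that probability. The ratio of the endpoints is $C_3(1+d/\ell)^2\le2C_3+2C_3\chi/C_2^2$, with $C_3$ absolute. This proves the claim for $\chi\ge4C_3$, once $C_2^2\ge4C_3$. For $\chi<4C_3$, (F2) places the singular values in $\sqrt\nu\,[1-\epsilon,1+\epsilon]$, where $\epsilon=3\sqrt{d/\ell}\le3\chi/\sqrt{C_2}$. This proves the claim for large $C_2$.

\textit{\textbf{2: The solution.}}
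Split off the first coordinate. Then $W^{-1}e_1=(1,-W_{22}^{-1}W_{21})/\alpha$, where $\alpha$ is the Schur complement of $W_{22}$. By (F1) and rotation invariance, $\alpha\sim\chi^2_{\ell+1}$ and $\|W_{22}^{-1}W_{21}\|^2\sim\chi^2_{d-1}/\chi^2_{\ell+2}$. A $\chi^2_k$ variable lies in $[ck,Ck]$ with probability at least $0.999$, uniformly in $k\ge1$. So, with probability at least $0.99$,
\begin{equation}\label{eq-sol}
\|W^{-1}e_1\|^2\le C_4\nu/\ell^3\qquad\text{and}\qquad\|(I-e_1e_1^\top)W^{-1}e_1\|^2\ge cd/\ell^3 .
\end{equation}

\textit{\textbf{3: The queries.}}
Consider an algorithm that queries $W$. We may assume that its queries are orthonormal. Let $V_k$ be the span of the first $k$ queries, and let $S_k$ be the Schur complement of $W$ on $V_k^\perp$. By block elimination, the component of $W^{-1}e_1$ in $V_k^\perp$ is $S_k^{-1}w_k$, where $w_0=e_1$ and $w_k$ is determined by the transcript.

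We show by induction that $S_k\sim\mathcal W(d-k,\nu-k)$ given the transcript. A new unit query $x\in V_k^\perp$ reveals exactly $S_kx$. By rotation invariance and (F1), $S_kx=\alpha x+\sqrt\alpha\,g$, where now $\alpha\sim\chi^2_{\nu-k}$ and $g$ is an independent standard Gaussian vector in $V_{k+1}^\perp$. The matrix $S_{k+1}$ has the claimed law and is independent of both. Moreover,
\[
w_{k+1}=w_k-\langle w_k,x\rangle\big(x+g/\sqrt\alpha\big).
\]
Put $a=\langle w_k,x\rangle/\|w_k\|$, $t=\|g\|/\sqrt\alpha$ and $D=1-a^2+a^2t^2$. Let $\varsigma$ be the cosine of the angle between $g$ and $w_k-\langle w_k,x\rangle x$, using any fixed direction if the latter vanishes. Then
\[
\|w_{k+1}\|^2/\|w_k\|^2=D-2a\sqrt{1-a^2}\,t\varsigma,\qquad|2a\sqrt{1-a^2}\,t|\le D .
\]
The variable $\varsigma$ is symmetric and independent of $t$. Averaging over its sign bounds the reciprocal of this ratio by $1/(D(1-\varsigma^2))$. Convexity gives $1/D\le1-a^2+a^2/t^2$. With $d'=d-k-1$, we have $\E(1-\varsigma^2)^{-1}=(d'-2)/(d'-3)$ and $\E t^{-2}=(\nu-k)/(d'-2)\ge1$. Hence, given the transcript,
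\[
\E\frac{\|w_k\|^2}{\|w_{k+1}\|^2}\le\frac{\nu-k}{d-k-4}\le\vartheta:=1+\frac{2(\ell+4)}d .
\]
By Markov's inequality, $\|w_K\|^2\ge\vartheta^{-K}/100$ with probability at least $0.99$.

\textit{\textbf{4: Conclusion.}}
Let $Y$ be the component of $S_K^{-1}w_K$ orthogonal to $w_K$. Given the transcript, $Y$ is symmetric. So any estimate of $W^{-1}e_1$ errs by at least $\|Y\|$ with probability at least $1/2$. By~\eqref{eq-sol} applied to $S_K$, we have $\|Y\|^2\ge c\|w_K\|^2d/\ell^3$ with probability at least $0.99$. All the events listed hold together with probability at least $0.45$.

Let $A$ be $W/\lambda_0$ conditioned on the events of Steps 1 and 2, and let $h=\lambda_0^{-1}(C_4\nu/\ell^3)^{-1/2}e_1$. Conditioning can only increase the probability of the intersection. On it, the squared error for $A^{-1}h$ is at least $c(d/\nu)\vartheta^{-K}\ge c\vartheta^{-K-1}$. Finally, $\vartheta\le1+14/d+2C_2(u+u^4)\le(1+14/d)(1+u)^C$, and $(1+14/d)^{K+1}\le e^7$.
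\end{proof}

Fix a smooth $\phi_1:[0,\infty)\to[0,1]$ that equals $1$ on $[0,2]$ and $0$ on $[3,\infty)$. Let $\phi_2$ be the $C^2$ function that vanishes on $[0,1]$ and has $\phi_2''(t)=\min\{1,t-1\}$ for $t\ge1$.

\begin{lemma}\label{le-cutoff}
There are absolute constants $C_0,C_1\ge1$ with the following property. For $a,\varrho>0$ and symmetric $S$ with $\|S\|\le a$, the function
\[
\Phi_S(\omega)=\tfrac12\phi_1(\|\omega\|/\varrho)\,\omega^\top S\omega+C_0a\varrho^2\phi_2(\|\omega\|/\varrho)
\]
has a $(C_1a/\varrho)$-Lipschitz Hessian. Moreover, $\nabla^2\Phi_S\succeq S$ on $\Ball(0,2\varrho)$, and $\nabla^2\Phi_S\succeq0$ elsewhere.
\end{lemma}

\begin{proof}
By scaling, take $a=\varrho=1$. On $\{\|\omega\|\ge1\}$, the first three derivatives of $\|\omega\|$ have operator norms bounded by an absolute constant. So the second and third derivatives of the first summand are bounded by an absolute constant everywhere. With $t=\|\omega\|$ and $\bar\omega=\omega/t$, the Hessian of $\phi_2(\|\omega\|)$ is
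\[
\phi_2''(t)\,\bar\omega\bar\omega^\top+\frac{\phi_2'(t)}t\,(I-\bar\omega\bar\omega^\top).
\]
Both coefficients are nonnegative, bounded and Lipschitz. They vanish for $t\le1$ and are at least $1/4$ for $t\ge2$. Choose $C_0$ large, and then $C_1$.
\end{proof}

\begin{lemma}\label{le-vector}
Let $v$ be uniform on the unit sphere of $\R^{21T}$. Any estimate $\hat v$ based on $T$ adaptively chosen inner products with $v$ satisfies $\Pr(\|\hat v-v\|^2\ge1/2)\ge0.4$.
\end{lemma}

\begin{proof}
We may take the queries orthonormal. By induction, given the answers so far, the component of $v$ orthogonal to the queries is uniform on a sphere. So each answer has second moment at most $1/(20T)$. By Markov's inequality, the final orthogonal component has squared norm at least $1/2$ with probability at least $0.9$. By symmetry, its inner product with $\hat v$ is nonpositive with probability at least $1/2$.
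\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-lower}]
It suffices to prove $\mathcal R(T)\ge c\min\{R^2,E\}$ for each nonzero summand $E$ separately. In each step we bound the average error over a random instance. Gradients and Hessians are exact unless we say otherwise. In Steps 1--3 nothing is pruned, and the workers upload, in full, only in the $K$ rounds divisible by $\gamma+1$.

Put $\varrho=R/5$ and $a_0=\iota_h\varrho/C_1$. For $a\le a_0$, the function $\Phi_S$ has an $\iota_h$-Lipschitz Hessian. It equals $\frac12\omega^\top S\omega$ on $\Ball(0,\varrho)$, and it does not depend on $S$ outside $\Ball(0,3\varrho)$.

\textit{\textbf{1: The term $E_1$.}}
Take $A$ and $h$ from Lemma~\ref{le-wishart} with $\chi=a_0/\mu$. Let $a=a_0$, $S=\mu(A-I)$, and
\[
f_i(\omega)=\tfrac\mu2\|\omega\|^2-\mu\varrho\langle h,\omega\rangle+\Phi_S(\omega).
\]
Fix $\omega^0$ of norm $4\varrho$, and let $\Omega=\Ball(\omega^0,R)$. The loss is $\mu$-strongly convex, and $\omega^*=\varrho A^{-1}h\in\Ball(0,\varrho)\subseteq\Omega$. The initial messages do not depend on $A$, and each later gradient can be computed from one product $A\omega$. Lemma~\ref{le-wishart} and Bernoulli's inequality give $\mathcal R(T)\ge cE_1(C)$.

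\textit{\textbf{2: The term $E_2$.}}
Take $A$ and $h$ from Lemma~\ref{le-wishart} with $\chi=K^2$. The error in that lemma is then at least an absolute constant, and $\|A\|_F^2\le48K^5$. Let $\mathcal V$ be the space of $N$-tuples of symmetric matrices with sum zero. Draw $(G_i)$ uniformly from the ball of radius $L$ in $\mathcal V$, independently of $A$. Put $\omega^0=0$, $\Omega=\Ball(0,R)$, and
\[
f_i(\omega)=\tfrac12\omega^\top(\mu A+G_i)\omega-\mu R\langle h,\omega\rangle,\qquad\Pi_i=\mu A+G_i-\epsilon_iN\mu A .
\]
Here the $\epsilon_i$ are independent. Each takes the values $1$ and $-1$ with probability $p$ each, and is $0$ otherwise, where
\[
p=\min\Big\{\frac1{4N},\ \frac{\kappa^2}{96N^2\mu^2K^5}\Big\}.
\]
All assumptions hold for every draw of $A$ and $(G_i)$, and $\omega^*=RA^{-1}h$.

For $l\in[N]$, let $\mathcal E_l$ be the event that $\epsilon_l=1$ and all other $\epsilon_i$ vanish. These events are disjoint, and each has probability $p(1-2p)^{N-1}\ge p/2$. On $\mathcal E_l$, the tuple $(\Pi_i)$ is $(G_i)$ shifted by an element of $\mathcal V$ whose norm is bounded independently of $L$. So, given $\mathcal E_l$, the total variation distance between $(A,(\Pi_i))$ and the independent pair $(A,(G_i))$ tends to $0$ as $L\to\infty$. Also on $\mathcal E_l$,
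\[
\nabla f_i(\omega)=\Pi_i\omega+\one\{i=l\}N\mu A\omega-\mu Rh .
\]
Up to that total variation error, the whole interaction can therefore be simulated with $K$ products $A\omega$. For large $L$, the squared error is at least $cR^2$ with probability at least $1/3$ given $\mathcal E_l$. Hence $\mathcal R(T)\ge cNpR^2\ge c\min\{R^2,E_2\}$.

\textit{\textbf{3: The term $E_3$.}}
This is the usual two-point argument. Let $d=1$, $\omega^0=0$, $\Omega=[-R,R]$, and $F_i(\omega;\zeta)=\frac\mu2(\omega\mp a)^2+\zeta\omega$ with $\zeta\sim\mathcal N(0,\Lambda^2)$. Take $a=\min\{R,\Lambda/(2\mu\sqrt{N(K+1)})\}$. The server sees $N(K+1)$ gradients, so the two transcripts have Kullback--Leibler divergence at most $1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. Hence $\mathcal R(T)\ge a^2/4$.

From now on, $\gamma\ge1$ and $\delta\sqrt{N+\gamma}\le\varrho$. Thus $E_4\le C\delta^2(\kappa^2+\gamma\iota_h^2R^2)/\mu^2$, and we treat the two parts in turn.

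\textit{\textbf{4: The floor $\kappa^2\delta^2/\mu^2$.}}
Let $M=2N$ and $\omega=(z,y)\in\R^{21T}\times\R^M$, with regions $z,y_1,\dots,y_M$. Put $\omega^0=0$, $\Omega=\Ball(0,R)\cap\{\max_j|y_j|\le\delta\}$ and $a=\min\{\kappa/2,\mu R/\delta\}$. Let $v$ be a uniform unit vector in $\R^{21T}$, and let $\one$ be the all-ones vector. Now let $\mathcal V$ be the space of $N$-tuples of $21T\times M$ matrices with $\sum_iG_i\one=0$. Draw $(G_i)$ uniformly from its ball of radius $L$, independently of $v$, and put
\[
X_i=G_i+\frac aMv\one^\top,\qquad f_i(z,y)=\mu\|z\|^2+\langle z,X_iy\rangle+\frac{L'}2\Big\|y-\frac\delta2\one\Big\|^2 .
\]
Note that $\frac1N\sum_iX_i\one=av$. For fixed $L$ and $L'\to\infty$, the average $f$ becomes $\mu$-strongly convex and $\omega^*\to(-a\delta v/(4\mu),\ \delta\one/2)$, uniformly over the draws. The limit lies in the interior of $\Omega$.

Worker $i$ draws an index $j_i$ uniformly from $[M]$. Its sample $\Pi_i$ is $H_i$ with the block $X_i$, and its transpose, replaced according to
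\[
\hat X_i=\begin{cases}X_i-a\,ve_{j_i}^\top&\text{with probability }1-1/M,\\[2pt] X_i+a\frac{M-1}Mv\one^\top&\text{with probability }1/M.\end{cases}
\]
Then $\E\hat X_i=X_i$ and $\E\|\hat X_i-X_i\|_F^2\le2a^2$, so $\E\|\Pi_i-H_i\|_F^2\le4a^2\le\kappa^2$. In odd rounds, worker $i$ prunes $y_{j_i}$ and uploads the region $z$. In even rounds it prunes nothing and uploads $y_1,\dots,y_M$. Assumption~\ref{A4} holds, and the delay is $1$.

With probability $(1-1/M)^N\ge1/2$, all workers are in the first case. Condition on this event and on the indices $j_i$. Then $\hat X_i-G_i=av(\one/M-e_{j_i})^\top$, which annihilates $\one$. So $(\hat X_i)$ is $(G_i)$ shifted by a bounded element of $\mathcal V$. As in Step~2, the initial messages become independent of $v$ in total variation as $L\to\infty$. At the worker's sub-model $(z,y)$, the uploads in odd and even rounds are, respectively,
\[
2\mu z+\hat X_iy\qquad\text{and}\qquad\hat X_i^\top z+a\langle v,z\rangle e_{j_i}+L'\big(y-\tfrac\delta2\one\big).
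\]
The region $z$ is never pruned, so a round reveals at most the single number $\langle v,z\rangle$. Take $L$ large and then $L'$ large. Lemma~\ref{le-vector} gives $\mathcal R(T)\ge ca^2\delta^2/\mu^2\ge c\min\{R^2,\kappa^2\delta^2/\mu^2\}$.

\textit{\textbf{5: The floor $\gamma\iota_h^2R^2\delta^2/\mu^2$.}}
The regions are now $z_1,\dots,z_\gamma\in\R^{21T}$ and $y_1,\dots,y_\gamma\in\R$. Let $v_1,\dots,v_\gamma$ be independent uniform unit vectors, and let $a=\min\{a_0,\mu\varrho/(\delta\sqrt\gamma)\}$. Define $S$ by $\frac12\omega^\top S\omega=a\sum_jy_j\langle v_j,z_j\rangle$, so that $\|S\|=a$. Put
\[
f_i(\omega)=\mu\|z\|^2+\frac{L'}2\Big\|y-\frac\delta2\one\Big\|^2+\Phi_S(\omega).
\]
Fix $\omega^0$ of norm $4\varrho$ with $y=0$, and let $\Omega=\Ball(\omega^0,R)\cap\{\max_j|y_j|\le\delta\}$. For $L'\ge\mu+a^2/\mu$, Lemma~\ref{le-cutoff} shows that $f$ is $\mu$-strongly convex. Consider the quadratic that agrees with $f$ on $\Ball(0,\varrho)$. As $L'\to\infty$, its minimizer tends to the point with $y_j=\delta/2$ and $z_j=-a\delta v_j/(4\mu)$. This point has squared norm at most $\varrho^2/4+\varrho^2/16$. So for large $L'$ that minimizer is $\omega^*$, and it lies in $\Omega$.

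All workers follow the same schedule of period $\gamma+1$. In round $j\le\gamma$ of a period, they prune $y_j$ and upload $z_j$. In the last round they prune nothing and upload all the $y_j$. Assumption~\ref{A4} holds, and the delay is $\gamma$.

The initial messages do not depend on the $v_j$. Apart from the scalars $\langle v_l,z_l\rangle$, the gradient depends on $v_j$ only through the term $\phi_1(\|\omega\|/\varrho)\,ay_jv_j$ in region $z_j$. This term vanishes whenever $z_j$ is uploaded. So each round reveals at most one inner product with each $v_j$. Apply Lemma~\ref{le-vector} to each $v_j$, conditionally on the others, and sum over $j$. This gives
\[
\mathcal R(T)\ge c\gamma a^2\delta^2/\mu^2\ge c\min\{R^2,\ \gamma\iota_h^2R^2\delta^2/\mu^2\}.\qedhere
\]
\end{proof}

\begin{remark}
If $\Lambda>0$, Theorem~\ref{thm-lower} also holds when $\Pi_i$ must be the Hessian of a per-sample loss, as in~\cite{danl}. In Steps 2 and 4, take
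\[
F_i(\omega;\zeta)=f_i(\omega)+\tfrac12\phi_1(\|\omega\|/\epsilon)\,\omega^\top E(\zeta)\omega+\langle g(\zeta),\omega\rangle .
\]
Here $E(\zeta)$ is distributed as $\Pi_i-H_i$, and $g(\zeta)$ is an independent isotropic Gaussian vector of total variance $\Lambda^2/2$. The middle term has Hessian $E(\zeta)$ at $\omega^0=0$, and its gradient is uniformly $O(\epsilon)$. So Assumption~\ref{A3} holds for small $\epsilon$. As $\epsilon\to0$, the transcript converges in total variation to the one above with independent Gaussian noise added to the gradients. The server could have added that noise itself.
\end{remark}

\end{document}
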